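\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{Three Transfer Functions Determine a Generic Quadratic-bilinear
System with Minimal Linear Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

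\begin{abstract}
Moment matching for quadratic-bilinear systems usually retains two or three of
the infinitely many multivariate transfer functions. We determine how much of
the system these functions contain. For every minimal linear part of order $n$
and almost every choice of the nonlinear terms, the first three transfer
functions determine the system up to similarity among all quadratic-bilinear
systems of order at most $n$. The first two never do, unless the whole state is
measured. Under the same assumptions, $d+1$ transfer functions determine a system
with polynomial drift of degree $d$ and constant input matrix within its class.
For generic single-input single-output quadratic-bilinear systems, we also show
that moments of order proportional to $n$ are necessary and sufficient at the
usual diagonal interpolation points, that one sample more than the number of
parameters is enough, and that the reconstruction is Lipschitz stable. Without
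genericity, no number of transfer functions independent of $n$ suffices.
\end{abstract}

\section{Introduction}
The subject of this paper is the quadratic-bilinear system
\begin{equation}\label{qb}
\begin{aligned}
\dot x(t)&=Ax(t)+\sum_{i=1}^m N_ix(t)u_i(t)+H\bigl(x(t)\otimes x(t)\bigr)+Bu(t),\\
y(t)&=Cx(t),\qquad x(0)=0,
\end{aligned}
\end{equation}
with $n$ states, $m$ inputs and $p$ outputs. We identify $H$ with the quadratic
map that it defines. A nonsingular descriptor matrix can be absorbed into the
other matrices. Along with \eqref{qb}, we study the polynomial system
\begin{equation}\label{poly}
\dot x(t)=Ax(t)+\sum_{k=2}^d F_k\bigl(x(t)\bigr)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\end{equation}
where $F_k$ is homogeneous of degree $k$. Such models come from flow problems,
circuits and reaction-diffusion equations. In both cases we call $(A,B,C)$ the
linear part.

The input-output behaviour of these systems is encoded in a sequence of
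multivariate transfer functions $H_1(s_1),H_2(s_1,s_2),\ldots$, and most
interpolatory reduction methods work with the beginning of this sequence. The
projections of \citet{Gu11} and \citet{BB15} match moments of $H_1$ and $H_2$.
Using the regular form of \citet{ABJ16}, \citet{Asif19} match higher-order moments
of $H_1$, $H_2$ and $H_3$, and they observe numerically that $H_3$ improves the
reduced model. \citet{BGW23} interpolate the first three transfer functions of
structured systems. This leaves a basic question. Is the third transfer function
just one more term of a series, or is there a point at which the retained
transfer functions fix all the others?

The question also arises in data-driven modelling. The Loewner method of
\citet{GA18} uses generalized transfer functions, which are not Volterra kernels
and are not directly measurable. Measurable transfer functions are fitted by
\citet{GKA20} and \citet{KGA21}. The closest work is that of \citet{KGGA22}, who
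fit a quadratic model to the first three symmetric transfer functions by
nonlinear optimization and recover examples such as the Lorenz system. The
observation that three functions can be enough is theirs. To our knowledge, no
uniqueness theorem for general order is available. Classical realization theory
\citep{Sus77} uses the entire input-output map and gives uniqueness up to
nonlinear changes of coordinates. The generic identifiability results of
\citet{SWM06} concern bilinear systems, and the output bounds of \citet{Red26}
for \eqref{qb} are based on Gramians.

In this paper, we answer the question for systems whose linear part is minimal,
that is, controllable and observable. A system of order $n$ is compared with all
systems of the same class and of order at most $n$.
\begin{itemize}
\item If $\rank C<n$, then $H_1$ and $H_2$ determine no system \eqref{qb}. They
leave exactly $(n-\rank C)\,n(n+1)/2$ parameters free, and $H_3$ is unbounded on
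the resulting family (Theorem~\ref{th:two}).
\item For every minimal linear part and generic nonlinear terms, $H_1$, $H_2$ and
$H_3$ determine \eqref{qb} up to similarity (Theorem~\ref{th:three}). They
therefore determine the response to inputs of any amplitude. In the same sense,
$H_1,\ldots,H_{d+1}$ determine \eqref{poly} (Theorem~\ref{th:poly}).
\item For a generic single-input single-output (SISO) system \eqref{qb}, the
multi-moments of order at most $4n-3$ at one diagonal point suffice. Symmetric
multi-moments of order at most $n/2-2$ do not, however many diagonal points are
used (Theorems~\ref{th:mom} and~\ref{th:low}).
\item A generic SISO system is determined by one generic sample more than it has
parameters (Theorem~\ref{th:samples}). If it is also stable, a small error in the
multi-moments gives a proportional output error for small inputs, uniformly in
time (Theorem~\ref{th:stable}).
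\end{itemize}
Thus the two ingredients of \citet{Asif19}, the third transfer function and the
higher-order moments, are both needed to determine a generic system from moments
of its input-output map, and together they are enough.

Section~\ref{sec:back} fixes the notation and states the problems.
Section~\ref{sec:two} describes all systems that share a given number of transfer
functions. The main theorem is proved in Section~\ref{sec:three} and extended to
polynomial systems in Section~\ref{sec:poly}. Finite and inexact data are treated
in Section~\ref{sec:data}, and Section~\ref{sec:ex} contains two examples.

\section{Background}\label{sec:back}
We first define the transfer functions in a way that is convenient for changes of
coordinates, and then formulate the uniqueness problems. The coefficient field
$\K$ is $\R$ or $\C$. We write $\Lambda(A)$ for the spectrum of $A$, $\chi$ for
its characteristic polynomial, and $X_0(s)=(sI-A)^{-1}$.

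\subsection{Multivariate Transfer Functions}
Let $\cP_k$ be the space of homogeneous polynomial maps $\K^n\to\K^n$ of degree
$k$. We treat two classes of systems together. For all $k\ge2$, put
\begin{align*}
\Theta_k&=\cP_k\oplus u_1\cP_{k-1}\oplus\cdots\oplus u_m\cP_{k-1}
&&\text{for the class \eqref{qb}, where we set } d=2,\\
\Theta_k&=\cP_k &&\text{for the class \eqref{poly}}.
\end{align*}
A \emph{formal system} is $\dot x=F(x,u)$, $y=Cx$, where $F=\sum_{k\ge1}F_k$ is a
formal series with $F_1=Ax+Bu$ and $F_k\in\Theta_k$ for $k\ge2$. Degrees are total
degrees in $(x,u)$, and $F\equiv_K G$ means that $F$ and $G$ agree in all degrees
up to $K$. The systems of the class are those with $F_k=0$ for $k>d$. For a fixed
linear part, they are parametrized by
\[
\theta=(F_2,\ldots,F_d)\in\Theta=\Theta_2\oplus\cdots\oplus\Theta_d .
\]

We use the following algebraic form of the growing exponential method
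\citep{Rugh81}. Let $\varepsilon_1,\ldots,\varepsilon_k$ be commuting symbols with
$\varepsilon_i^2=0$, and let $\partial$ be the derivation with
$\partial\varepsilon_i=s_i\varepsilon_i$. For $u=\sum_i\varepsilon_iv_i$ with
$v_i\in\K^m$, the equation
\begin{equation}\label{grow}
\partial x=F(x,u),\qquad
x=\sum_{\emptyset\ne S\subset\{1,\ldots,k\}}x_S\prod_{i\in S}\varepsilon_i,
\end{equation}
has a unique solution with coefficients rational in $s_1,\ldots,s_k$. Indeed, it
expresses $(\sum_{i\in S}s_i\,I-A)x_S$ through the $v_i$ and the $x_{S'}$ with
$S'\subsetneq S$. The $k$-th symmetric transfer function is
\[
H_k(s_1,\ldots,s_k)[v_1,\ldots,v_k]=\frac1{k!}\,Cx_{\{1,\ldots,k\}}.
\]
In particular, $H_1(s)=CX_0(s)B$. These functions are the Laplace transforms of
the symmetric Volterra kernels, so they depend only on the input-output map.

For a fixed linear part, the recursion shows that $H_k$ is a polynomial function
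of $F_2,\ldots,F_k$ and does not involve the terms of higher degree. It also
shows that adding $T\in\Theta_k$ to $F$ changes $H_k$ by
\begin{equation}\label{Phi}
\Phi_k(T)=CX_0(s_1+\cdots+s_k)\,T[z_1,\ldots,z_k],\qquad
z_i=\bigl(X_0(s_i)Bv_i,\,v_i\bigr),
\end{equation}
where $T[\cdot,\ldots,\cdot]$ is the symmetric multilinear form of $T$. Since $T$
is affine in $u$, each entry of $\Phi_k(T)$ has the form
\begin{equation}\label{numer}
\frac{a(s_1,\ldots,s_k)}{\chi(s_1+\cdots+s_k)\chi(s_1)\cdots\chi(s_k)},
\qquad \deg a\le P_k:=(k+1)(n-1)+1 .
\end{equation}

\subsection{Moment Matching and Uniqueness}
The \emph{multi-moments of order at most $P$ at $\sigma$} of $H_k$ are its partial
derivatives of total order at most $P$ at the diagonal point
$(\sigma,\ldots,\sigma)$. In the SISO case, $H_k$ is the symmetrization of
$H_{kreg}(s_1,s_1+s_2,\ldots,s_1+\cdots+s_k)$, where $H_{kreg}$ is the regular form
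used by \citet{Asif19}. Matching the derivatives of $H_{kreg}$ up to total order
$P$ at $(\sigma,2\sigma,\ldots,k\sigma)$ therefore matches these multi-moments.

Two systems are \emph{similar} if $\hat F(Sx,u)=SF(x,u)$ and $\hat CS=C$ for a
nonsingular matrix $S$. Similar systems have the same output for every input, as
long as the solution exists. A property is \emph{generic} if it holds outside the
zero set of a nonzero polynomial, and hence on an open dense set of full measure.
A property that is generic for complex parameters is also generic for real ones.

\begin{problem}\label{pr1}
Find the least $K$ such that a generic system of order $n$ is similar to every
system of the same class and of order at most $n$ that has the same transfer
functions $H_1,\ldots,H_K$.
\end{problem}

\begin{problem}\label{pr2}
Find finitely many multi-moments or samples that can replace these functions, and
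bound the output error when the multi-moments are matched only approximately.
\end{problem}

We use the state-space isomorphism theorem \citep{Kai80}. If $(A,B,C)$ is minimal
of order $n$, then every realization of $H_1$ of order at most $n$ is similar to
it, by a unique matrix $S$. Hence we may assume that the two systems in
Problem~\ref{pr1} have the same linear part, and then they are similar only if
$\hat\theta=\theta$.

We also use elementary dimension theory and three standard facts about complex
varieties \citep{Har92}. The singular points of an irreducible variety form a
proper subvariety. Projections of constructible sets are constructible. A dominant
morphism of irreducible varieties whose general fibre is one point has a rational
inverse.

\section{Systems with the Same First Two Transfer Functions}\label{sec:two}
Throughout this section, $(A,B,C)$ is minimal. We show that two systems have the
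same first $K$ transfer functions exactly when a nonlinear change of coordinates
makes them agree up to degree $K$. The case $K=2$ then follows.

Let a prime denote the Jacobian with respect to $x$. For $k\ge2$, define
\begin{align*}
\cQ_k&=\{Q\in\cP_k: CQ=0\} &&\text{for the class \eqref{qb}},\\
\cQ_k&=\{Q\in\cP_k: CQ=0,\ Q'B=0\} &&\text{for the class \eqref{poly}},
\end{align*}
and put
\[
[F,Q]=Q'F-F'Q,\qquad \delta Q=[F_1,Q]=Q'(x)(Ax+Bu)-AQ(x).
\]
Then $\delta\cQ_k\subset\Theta_k$ and $[\Theta_k,\cQ_j]\subset\Theta_{k+j-1}$. The
map $\delta$ is the homological operator of normal form theory; see \citet{Kre84}
for its use in control. The following proof uses symbols of differential
polynomials, a device that goes back to \citet{GD75}.

\begin{lemma}\label{le:exact}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $R\in\cQ_k$ and $R'(x)Ax=AR(x)$, then $R=0$. In particular, $\delta$
is injective on $\cQ_k$.
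\item[(b)] An element $T\in\Theta_k$ satisfies $\Phi_k(T)=0$ if and only if
$T=\delta R$ for some $R\in\cQ_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $CR=0$ and $CA^{i+1}R=(CA^iR)'Ax$. Hence $CA^iR=0$ for all $i$, and
observability gives $R=0$.

(b) Consider polynomials in finitely many of the independent variables
$x,u^{(0)},u^{(1)},\ldots$, where $u^{(0)}=u$. Let $\cD$ be the derivation along the
linear vector field
\[
L(x,u^{(0)},u^{(1)},\ldots)=(Ax+Bu^{(0)},u^{(1)},u^{(2)},\ldots).
\]
The vector $\zeta(s,v)=(X_0(s)Bv,v,sv,s^2v,\ldots)$ satisfies $L\zeta=s\zeta$. For a
homogeneous polynomial $R$ of degree $k$, define the symbol
\[
\widetilde R=R[\zeta(s_1,v_1),\ldots,\zeta(s_k,v_k)].
\]
With $\bar s=s_1+\cdots+s_k$, the symbol of $\cD R$ is $\bar s\widetilde R$.

The symbol determines the polynomial. To see this, let a linear form
$\alpha x+\sum_i\beta_iu^{(i)}$ vanish on all $\zeta(s,v)$. Then
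$\alpha X_0(s)B+\sum_i\beta_is^i=0$. The first term is strictly proper, so all
$\beta_i$ vanish, and controllability gives $\alpha=0$. Thus the vectors
$\zeta(s,v)$, truncated to any finite set of variables, span the whole space. A
multilinear form that vanishes on them is zero.

If $T=\delta R=\cD R-AR$ with $R\in\cQ_k$, then $\Phi_k(T)=C\widetilde R=0$.
Conversely, let $\Phi_k(T)=0$ and put $\rho=X_0(\bar s)\widetilde T$. Then
\[
C\rho=0,\qquad CA^{i+1}\rho=\bar s\,CA^i\rho-CA^i\widetilde T .
\]
Hence $CA^i\rho$ is the symbol of the polynomial $r_i$ defined by $r_0=0$ and
$r_{i+1}=\cD r_i-CA^iT$. Applying a left inverse of the observability matrix to
$(r_0,\ldots,r_{n-1})$, we obtain a homogeneous polynomial $R$ with
$\widetilde R=\rho$. Comparing symbols gives
\[
CR=0,\qquad \cD R-AR=T .
\]
Suppose that $R$ depends on some $u^{(i)}$, and take $i\ge0$ maximal. The only terms
of $\cD R-AR$ that contain $u^{(i+1)}$ are
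$(\partial R/\partial u^{(i)})u^{(i+1)}\neq0$. This is impossible, because $T$
depends only on $x$ and $u^{(0)}$. Hence $R\in\cP_k$ and $T=\delta R$. In the class
\eqref{poly}, $T$ does not depend on $u$, so also $R'B=0$.
\end{proof}

Let $\cG$ be the set of formal maps $\varphi=\id+\sum_{k\ge2}Q_k$ with
$Q_k\in\cQ_k$. These are the maps tangent to the identity that satisfy
$C\varphi(x)=Cx$ and, in the class \eqref{poly}, also $\varphi'(x)B=B$. They form a
group under composition, which acts on formal systems by
\[
(\varphi_*F)(\varphi(x),u)=\varphi'(x)F(x,u).
\]
The map $\varphi_*$ is linear and respects $\equiv_K$. Suppose that
$\varphi=\id+Z+(\text{terms of degree}>j)$ with $Z\in\cQ_j$. Expanding the
definition, we find that a homogeneous $\eta(x,u)$ of degree $k\geq 1$ satisfies
\begin{equation}\label{push}
\varphi_*\eta\equiv_{k+j-1}\eta+[\eta,Z].
\end{equation}
In particular, $\varphi_*F\equiv_jF+\delta Z$.

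\begin{lemma}\label{le:orbit}
Let $F$ and $\hat F$ be formal systems with the same minimal linear part, and let
$K\ge2$.
\begin{enumerate}
\item[(a)] Their first $K$ transfer functions agree if and only if
$\hat F\equiv_K\varphi_*F$ for some $\varphi\in\cG$. In that case, $\varphi$ is
unique up to degree $K$, and $\hat H_{K+1}-H_{K+1}\in\Phi_{K+1}(\Theta_{K+1})$.
\item[(b)] The derivative of $(H_2,\ldots,H_K)$ at $F$ in a direction
$\eta\in\Theta_2\oplus\cdots\oplus\Theta_K$ vanishes if and only if
$\eta\equiv_K[F,Q]$ for some $Q\in\cQ_2\oplus\cdots\oplus\cQ_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x$ solves \eqref{grow} for $F$, then $\varphi(x)$ solves it for
$\varphi_*F$ by the chain rule, and $C\varphi(x)=Cx$. Thus $F$ and $\varphi_*F$ have
the same transfer functions, which proves sufficiency.

Suppose that $\hat F\equiv_{k-1}\varphi_*F$, as is the case for $k=2$ and
$\varphi=\id$. Let $T$ be the part of degree $k$ of $\hat F-\varphi_*F$. By
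\eqref{Phi}, $\hat H_k-H_k=\Phi_k(T)$. If this vanishes, then $T=\delta R$ by
Lemma~\ref{le:exact}, and $\hat F\equiv_k((\id+R)\circ\varphi)_*F$. Induction gives
necessity and the assertion on $H_{K+1}$.

If $\varphi_*F\equiv_K\psi_*F$, then $(\psi^{-1}\circ\varphi)_*F\equiv_KF$. A lowest
nonlinear term $Z\neq0$ of $\psi^{-1}\circ\varphi$ of degree at most $K$ would
satisfy $\delta Z=0$, contrary to Lemma~\ref{le:exact}(a). This proves uniqueness.

(b) The transfer functions of $(\id+tQ)_*F$ do not depend on $t$, and the
derivative of this family at $t=0$ is $[F,Q]$. This proves sufficiency.
Conversely, let the derivative in the direction $\eta$ vanish, and let $\eta_k$ be
the lowest term of $\eta$. The derivative of $H_k$ is $\Phi_k(\eta_k)$, so
$\eta_k=\delta R$ with $R\in\cQ_k$. Subtracting $[F,R]$ raises the lowest degree of
$\eta$ and keeps the derivative zero. We repeat this up to degree $K$.
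\end{proof}

We can now describe the freedom left by the first $d$ transfer functions. Put
$\nu=\sum_{k=2}^d\dim\cQ_k$, so that
\[
\nu=(n-\rank C)\,\frac{n(n+1)}2\quad\text{for \eqref{qb}},\qquad
\nu=(n-\rank C)\sum_{k=2}^d\binom{n-\rank B+k-1}{k}\quad\text{for \eqref{poly}}.
\]

\begin{theorem}\label{th:two}
Let $F$ be a system of either class with minimal linear part. The systems of the
class with this linear part and the same $H_2,\ldots,H_d$ are the truncations at
degree $d$ of $(\id+Q)_*F$, where $Q$ runs through the $\nu$-dimensional space
$\cQ_2\oplus\cdots\oplus\cQ_d$. Different $Q$ give systems that are not similar.

For the class \eqref{qb}, these systems are $F+\delta Q$ with $Q\in\cQ_2$. If
$\rank C<n$, then $H_3$ is unbounded on this family.
\end{theorem}

\begin{proof}
Everything except the last sentence follows from Lemma~\ref{le:orbit}(a). Choose
$\xi\ne0$ with $C\xi=0$. By observability, $A\xi$ is not a multiple of $\xi$, so
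there is a row vector $\gamma$ with $\gamma\xi=0$ and $\gamma A\xi=1$. Let
$Q=(\gamma x)^2\xi$. The inverse of $\varphi=\id+tQ$ is $\id-tQ$, and therefore
\[
\varphi_*F=\bigl(I+2t(\gamma x)\xi\gamma\bigr)F\bigl(x-t(\gamma x)^2\xi,u\bigr)
\equiv_3F+t\,\delta Q+t[F_2,Q]-2t^2(\gamma x)^3\xi .
\]
It follows that the third transfer function of $F+t\,\delta Q$ is
\[
H_3-t\,\Phi_3([F_2,Q])+2t^2\,CX_0(s_1+s_2+s_3)\xi\prod_{i=1}^3\gamma X_0(s_i)Bv_i .
\]
The coefficient of $t^2$ is nonzero by minimality.
\end{proof}

A SISO system \eqref{qb} has $n^2(n+3)/2$ nonlinear coefficients. By
Theorem~\ref{th:two}, the whole function $H_2$ fixes only $n(3n+1)/2$ linear
combinations of them and leaves $(n^3-n)/2$ free.

\section{Systems with the Same First Three Transfer Functions}\label{sec:three}
We now show that one more transfer function generically removes all of this
freedom. The equations for the remaining parameters are nonlinear, and an
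injective Jacobian would only show that the true solution is isolated. To exclude
distant solutions, we use the fact that all preimages of a smooth point must
produce tangent vectors in the same tangent space. This idea is known from generic
global rigidity \citep{Con05} and from tensor identifiability \citep{CO12}. In our
setting, it reduces Problem~\ref{pr1} to two linear conditions on a single test
system. We state the reduction for both classes.

For $\theta=(F_2,\ldots,F_d)$, define the linear map
\begin{equation}\label{J}
J_\theta:\cQ_2\oplus\cdots\oplus\cQ_{d+1}\to\Theta_{d+1},\qquad
J_\theta(Q)=\sum_{j=2}^{d+1}[F_{d+2-j},Q_j].
\end{equation}
Thus $J_\theta(Q)$ is the part of degree $d+1$ of $[F,Q]$. The two conditions are:
\begin{enumerate}
\item[(I)] $J_\theta$ is injective.
\item[(II)] If $2\le j\le d$, $Z\in\cQ_j$ and $[\eta,Z]\in\im J_\theta$ for all
$\eta\in\Theta_{d+2-j}$, then $Z=0$.
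\end{enumerate}

\begin{lemma}\label{le:crit}
Let $\K=\C$, fix a minimal linear part, and put
$\bH(\theta)=(H_2,\ldots,H_{d+1})$. Suppose that \textup{(I)} and \textup{(II)} hold
at one point of $\Theta$. Then, for generic $\theta$, the only
$\hat\theta\in\Theta$ with $\bH(\hat\theta)=\bH(\theta)$ is $\hat\theta=\theta$.
\end{lemma}

\begin{proof}
Let $\eta_1,\ldots,\eta_M$ be a basis of $\Theta_{d+2-j}$. Conditions (I) and (II)
together say that, for each $j=2,\ldots,d$, the linear map
\[
(Z,Q^{(1)},\ldots,Q^{(M)})\mapsto\bigl([\eta_i,Z]-J_\theta(Q^{(i)})\bigr)_{i=1}^M
\]
is injective. Its matrix depends polynomially on $\theta$. Hence (I) and (II) hold
for generic $\theta$.

Condition (I) implies that the derivative $\mathrm d\bH(\theta)$ is injective.
Indeed, if $\mathrm d\bH(\theta)\eta=0$ with $\eta\in\Theta$, then
$\eta\equiv_{d+1}[F,Q]$ by Lemma~\ref{le:orbit}(b). Since $\eta$ has no part of
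degree $d+1$, we get $J_\theta(Q)=0$. Thus $Q=0$ and $\eta=0$.

The map $\bH$ is polynomial, so it takes values in a finite-dimensional space. The
Zariski closure $Y$ of its image is irreducible, and $\dim Y\le\dim\Theta$. For
generic $\theta$, the point $\bH(\theta)$ is a smooth point of $Y$. Fix such a
$\theta$ that also satisfies (I) and (II). The tangent space of $Y$ at
$\bH(\theta)$ contains $\im\mathrm d\bH(\theta)$ and has dimension at most
$\dim\Theta$, so the two spaces are equal. Differentiating the equations of $Y$ at
any $\hat\theta$ with $\bH(\hat\theta)=\bH(\theta)$, we obtain
\begin{equation}\label{tangent}
\im\mathrm d\bH(\hat\theta)\subset\im\mathrm d\bH(\theta).
\end{equation}

Assume that $\hat\theta\ne\theta$. By Lemma~\ref{le:orbit}(a),
$F\equiv_{d+1}\varphi_*\hat F$ for some $\varphi\in\cG$. The lowest nonlinear term
$Z\ne0$ of $\varphi$ has degree $j\le d$, since otherwise $F\equiv_d\hat F$. Let
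$\eta\in\Theta_{d+2-j}\subset\Theta$. By \eqref{push},
\[
\varphi_*(\hat F+t\eta)\equiv_{d+1}F+t\bigl(\eta+[\eta,Z]\bigr).
\]
Hence $\mathrm d\bH(\hat\theta)\eta$ is the derivative of $(H_2,\ldots,H_{d+1})$ at
$F$ in the direction $\eta+[\eta,Z]$. By \eqref{tangent}, it is also the derivative
at $F$ in some direction $\tilde\eta\in\Theta$. Lemma~\ref{le:orbit}(b) now gives a
$Q$ with
\[
\eta-\tilde\eta+[\eta,Z]\equiv_{d+1}[F,Q].
\]
In degree $d+1$, this reads $[\eta,Z]=J_\theta(Q)$. Since $\eta$ was arbitrary,
(II) yields $Z=0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:three}
Let $(A,B,C)$ be any minimal triple of order $n$, with any number of inputs and
outputs. For generic $(H,N_1,\ldots,N_m)$, every quadratic-bilinear system of order
at most $n$ that has the same transfer functions $H_1$, $H_2$ and $H_3$ as
\eqref{qb} is similar to \eqref{qb}.
\end{theorem}

\begin{proof}
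By the state-space isomorphism theorem and Lemma~\ref{le:crit}, it suffices to
verify (I) and (II) for one system. Take $F_2=u_1x$, that is, $N_1=I$ and all other
nonlinear terms zero. Euler's identity gives $[u_1x,Q_2]=u_1Q_2$, so
\[
J_\theta(Q)=u_1Q_2+Q_3'Bu+\bigl(Q_3'Ax-AQ_3\bigr).
\]
If $J_\theta(Q)$ vanishes for $u=0$, then $Q_3=0$ by Lemma~\ref{le:exact}(a), and
$J_\theta(Q)=u_1Q_2$. This proves (I).

Now let $Z\in\cQ_2$ satisfy the hypothesis of (II), and take $\eta=u_1Nx$ with an
arbitrary matrix $N$. The bracket $[\eta,Z]=u_1(Z'Nx-NZ)$ vanishes for $u=0$, so it
equals $u_1Q_2$ for some $Q_2\in\cQ_2$. Multiplying by $C$ and using $CZ=CQ_2=0$, we
get $CNZ=0$ for every $N$. Since $C\ne0$, this forces $Z=0$.
\end{proof}

If $\rank C<n$, Theorems~\ref{th:two} and~\ref{th:three} solve Problem~\ref{pr1}
for the class \eqref{qb} with $K=3$.

\begin{remark}
Some restriction on the order of the second system is necessary. In the SISO case,
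add the states $\dot a=-a+(Cx)^2$ and $\dot b=-b+a^2$, and take the output $Cx+b$.
This changes $H_4$ and preserves $H_1$, $H_2$ and $H_3$.
\end{remark}

Theorem~\ref{th:three} does not provide an efficient reconstruction method. There
is one if some input enters only through its bilinear term, as a time-varying
parameter in $A$ does. In this case, genericity can be replaced by an explicit
condition, and Algorithm~\ref{alg} needs only linear algebra.

\begin{algorithm}[h]
\KwIn{$H_1,H_2,H_3$ of a system \eqref{qb} that satisfies the assumptions of
Theorem~\ref{th:alg}.}
\KwOut{A similar system $\dot x=F_1+F_2$, $y=Cx$.}
Compute a minimal realization $(A,B,C)$ of $H_1$ and put $F_1=Ax+Bu$\;
Find any $G_2\in\Theta_2$ with $\Phi_2(G_2)=H_2$\;
Find any $G_3\in\Theta_3$ with $\Phi_3(G_3)=H_3-\check H_3$, where $\check H_3$ is
the third transfer function of $F_1+G_2$\;
Let $Nx$ and $g(x)$ be the coefficients of $u_1$ in $G_2$ and $G_3$\;
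Solve $Q'(x)Nx-NQ(x)=-g(x)$ for $Q\in\cP_2$\;
Put $F_2=G_2+\delta Q$\;
\caption{Reconstruction with a purely bilinear input}\label{alg}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let \eqref{qb} have a minimal linear part, let the first column of $B$ be zero, and
let the eigenvalues of $N_1$ satisfy $\lambda_i+\lambda_j\ne\lambda_l$ for all
$i,j,l$. Then the conclusion of Theorem~\ref{th:three} holds for every $H$ and all
$N_2,\ldots,N_m$, and Algorithm~\ref{alg} returns a system similar to \eqref{qb}.
\end{theorem}

\begin{proof}
Let $F$ be any quadratic-bilinear system of order at most $n$ with the given
$H_1,H_2,H_3$, written in the coordinates of Step~1. Step~2 has the solution
$F_2$, and Step~3 is solvable by Lemma~\ref{le:orbit}(a). The formal system
$G=F_1+G_2+G_3$ has the given first three transfer functions. Hence
$F\equiv_3\varphi_*G$ with $\varphi=\id+Q_2+Q_3\in\cG$, and
$F_2=G_2+\delta Q_2$.

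The coefficient of $u_1$ in $G$ is $Nx+g(x)$, which has no constant term. By
\eqref{push}, the coefficient of $u_1$ in $\varphi_*G$ is $Nx+g+[Nx,Q_2]$ up to
degree two in $x$. It follows that $N$ is the first bilinear matrix of $F$ and that
$Q_2$ solves the equation in Step~5. Taking for $F$ the given system, we see that
$N$ is similar to $N_1$. The operator in Step~5 therefore has the nonzero
eigenvalues $\lambda_i+\lambda_j-\lambda_l$. Thus $Q_2=Q$ for every choice of $F$,
and every such $F$ equals the output of the algorithm.
\end{proof}

\section{Extension to Polynomial Systems}\label{sec:poly}
The test system of the preceding section relies on the bilinear term. The class
\eqref{poly} needs a different one, even for $d=2$, because purely quadratic
systems form a null set in the class \eqref{qb}. We let a suitably chosen state
coordinate take over the role of $u_1$.

\begin{lemma}\label{le:basis}
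Let $(A,B,C)$ be minimal, let $n,d\ge2$, and let $b\ne0$ be a column of $B$. There
are $\mu_1,\ldots,\mu_{n-1}\in\C\setminus\Lambda(A)$ and
$v_1,\ldots,v_{n-1}\in\C^m$ such that the vectors $\xi_i=X_0(\mu_i)Bv_i$ have the
following properties.
\begin{enumerate}
\item[(a)] $b,\xi_1,\ldots,\xi_{n-1}$ is a basis of $\C^n$, and $C\xi_1\ne0$.
\item[(b)] For every multi-index $\alpha\in\mathbb N_0^{n-1}$ with $|\alpha|=d+1$,
we have $\alpha\cdot\mu\notin\Lambda(A)$ and $CX_0(\alpha\cdot\mu)\xi_1\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
These are finitely many Zariski open conditions, so it is enough to satisfy each
of them separately. For (a), the vectors $X_0(s)Bv$ span $\C^n$, and $H_1\ne0$. For
(b), set all $\mu_i$ equal to $s$. The resolvent identity gives
\[
CX_0\bigl((d+1)s\bigr)X_0(s)B=\frac{H_1(s)-H_1\bigl((d+1)s\bigr)}{d\,s}.
\]
The numerator is not identically zero, as the leading term of $H_1$ at infinity
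shows.
\end{proof}

\begin{theorem}\label{th:poly}
Let $d\ge2$, and let $(A,B,C)$ be any minimal triple of order $n$, with any number
of inputs and outputs. For generic $(F_2,\ldots,F_d)$, every system of the form
\eqref{poly}, of degree at most $d$ and order at most $n$, that has the same
transfer functions $H_1,\ldots,H_{d+1}$ is similar to the given system. If
$\rank B<n$ and $\rank C<n$, the number $d+1$ cannot be lowered.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{th:two}, since $\nu>0$. For the first,
we verify (I) and (II) over $\C$. If $n=1$, all spaces $\cQ_j$ are zero and there is
nothing to check. Let $n\ge2$.

\emph{The test system.} With the basis of Lemma~\ref{le:basis}, define the row
vector $\ell$ by $\ell b=1$ and $\ell\xi_i=0$, and write
\[
x=\bar x+wb,\qquad w=\ell x,\qquad \bar x=\sum_{i=1}^{n-1}z_i\xi_i .
\]
Elements of $\cQ_j$ do not depend on $w$. We choose
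\[
F_k=w^{k-1}\bar x+\frac{w^k}{k}\,b,\qquad k=2,\ldots,d .
\]
Let $Q_j\in\cQ_j$ and $q_j=\ell Q_j$. Euler's identity gives
$Q_j'F_k=jw^{k-1}Q_j$, while
\[
F_k'Q_j=(k-1)w^{k-2}q_j\bar x+w^{k-1}(Q_j-q_jb)+w^{k-1}q_jb .
\]
Therefore
\[
[F_k,Q_j]=(j-1)w^{k-1}Q_j-(k-1)w^{k-2}q_j\bar x .
\]
Put $R=Q_{d+1}$ and $q_1=0$. Then $J_\theta(Q)=\sum_{i=0}^{d-1}w^iT_i(\bar x)$,
where
\begin{align}
T_i&=(d-i)Q_{d+1-i}-(i+1)q_{d-i}\,\bar x,\qquad 2\le i\le d-1,\label{Ti}\\
T_1&=(d-1)Q_d-2q_{d-1}\,\bar x+R'Ab,\label{T1}\\
T_0&=-q_d\,\bar x+R'A\bar x-AR.\label{T0}
\end{align}

\emph{Condition (I).} Let all $T_i$ vanish. Equation \eqref{Ti}, used for
$i=d-1,\ldots,2$, gives $Q_j=0$ for $2\le j\le d-1$. Since
$A\xi_i=\mu_i\xi_i-Bv_i$ and $R'B=0$, we have
$R'A\bar x=\sum_i\mu_iz_i\,\partial R/\partial z_i$. Write
$R=\sum_\alpha R_\alpha z^\alpha$ and $q_d=\sum_\beta c_\beta z^\beta$. Then $T_0=0$
becomes
\[
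\bigl((\alpha\cdot\mu)I-A\bigr)R_\alpha=\sum_{i:\,\alpha_i\ge1}c_{\alpha-e_i}\,\xi_i,
\qquad|\alpha|=d+1 .
\]
Suppose that $q_d\ne0$. Let $\beta$ be the lexicographically largest index with
$c_\beta\ne0$, and take $\alpha=\beta+e_1$. For $i>1$, the index $\alpha-e_i$ is
larger than $\beta$, so only the term with $i=1$ remains. Hence
\[
0=CR_\alpha=c_\beta\,CX_0(\alpha\cdot\mu)\xi_1,
\]
contrary to Lemma~\ref{le:basis}(b). Thus $q_d=0$, and then all $R_\alpha$ vanish.
Finally, \eqref{T1} gives $Q_d=0$.

\emph{Condition (II).} Let $Z\in\cQ_j$ satisfy the hypothesis of (II), and put
$k=d+2-j$ and $\rho=\ell Z$. For every $\xi\in\C^n$,
\begin{equation}\label{eta1}
[w^k\xi,Z]=w^kZ'\xi-kw^{k-1}\rho\,\xi
\end{equation}
belongs to $\im J_\theta$. If $j=2$, then $k=d$, and no element of $\im J_\theta$
contains $w^d$. Hence $Z'\xi=0$ for all $\xi$, so $Z=0$.

Now let $j\ge3$, so that $2\le k\le d-1$. Consider any $J_\theta(Q)$ whose degree in
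$w$ is at most $k$. By \eqref{Ti}, used for $i>k$, we have $Q_l=0$ for
$2\le l\le j-2$, and then $T_k=(j-2)Q_{j-1}$. Equation \eqref{Ti} or \eqref{T1} gives
$CT_{k-1}=-kq_{j-1}C\bar x$. Consequently,
\begin{equation}\label{rel}
(j-2)\,CT_{k-1}=-k\,(\ell T_k)\,C\bar x .
\end{equation}
Applied to \eqref{eta1}, this yields
\[
(j-2)\rho(\bar x)\,C\xi=\bigl(\rho'(\bar x)\xi\bigr)\,C\bar x
\qquad\text{for all }\xi\text{ and }\bar x .
\]
Setting $\xi=\bar x$, we get $2\rho(\bar x)C\bar x=0$. Since $C\xi_1\ne0$, it follows
that $\rho=0$.

Next, let $\gamma$ be a row vector with $\gamma b=0$. Using $\rho=0$, we find
\[
[w^{k-1}(\gamma x)\xi,Z]=w^{k-1}\bigl((\gamma\bar x)Z'\xi-(\gamma Z)\xi\bigr).
\]
Here $T_k=0$, so \eqref{rel} gives $(\gamma Z)C\xi=0$ for all $\xi$. Hence
$\gamma Z=0$. These $\gamma$ and $\ell$ span all row vectors, and therefore $Z=0$.
Lemma~\ref{le:crit} completes the proof.
\end{proof}

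\section{Higher-Order Moments, Samples and Inexact Matching}\label{sec:data}
We turn to Problem~\ref{pr2}. Whenever multi-moments at $\sigma$ are used, we
assume that $\sigma,2\sigma,\ldots,(d+1)\sigma$ are not eigenvalues of the state
matrices involved.

\subsection{Multi-Moments}
\begin{theorem}\label{th:mom}
Consider two systems of the same class, the first with a minimal linear part of
order $n$ and the second of order at most $n$. Suppose that, for $k=1,\ldots,d+1$,
the multi-moments of $H_k$ and $\hat H_k$ of order at most $P_k=(k+1)(n-1)+1$ agree
at one point $\sigma$. Then $H_k=\hat H_k$ for $k=1,\ldots,d+1$. In particular, the
systems are similar if the first is generic in the sense of
Theorem~\ref{th:three} or~\ref{th:poly}.
\end{theorem}

\begin{proof}
Over the product of the two characteristic polynomials, each entry of
$\hat H_1-H_1$ has a numerator of degree at most $2n-1=P_1$. Its derivatives up to
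that order vanish at $\sigma$, so $\hat H_1=H_1$. We may now assume that the linear
parts are equal. If the first $k-1$ transfer functions agree, then
$\hat H_k-H_k\in\Phi_k(\Theta_k)$, by \eqref{Phi} for $k=2$ and by
Lemma~\ref{le:orbit}(a) for $k>2$. The denominator in \eqref{numer} is nonzero at
$(\sigma,\ldots,\sigma)$. Hence all derivatives of the numerator up to order $P_k$
vanish there, and the numerator is zero.
\end{proof}

For \eqref{qb}, the three orders are $2n-1$, $3n-2$ and $4n-3$. This has a direct
meaning for model reduction. Suppose that a large system has the same input-output
map as a generic quadratic-bilinear system of order $r$. Then every
quadratic-bilinear model of order at most $r$ that matches the multi-moments of
$H_1,H_2,H_3$ up to order $4r-3$ at one point is exact for all inputs.

The next theorem shows that additional diagonal points cannot replace the higher
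derivatives.

\begin{theorem}\label{th:low}
Consider SISO systems \eqref{qb} with a fixed minimal linear part of order $n\ge4$,
and let $0\le P\le n/2-2$ be an integer. For generic $\theta$, there are
$\hat\theta$ arbitrarily close to $\theta$ such that $\hat H_2=H_2$, the
multi-moments of $\hat H_3$ and $H_3$ of order at most $P$ agree at every $\sigma$,
and $\hat H_3\ne H_3$.
\end{theorem}

\begin{proof}
Let $\Psi(\theta)$ consist of $H_2$ and these multi-moments of $H_3$, regarded as
rational functions of $\sigma$. This is a polynomial map into a finite-dimensional
space. For $Q\in\cQ_2$, we have $[F,Q]=\delta Q+[F_2,Q]$. By
Lemma~\ref{le:orbit}(b), the derivatives of $H_2$ and $H_3$ in the direction
$\delta Q$ are $0$ and $-\Phi_3([F_2,Q])$. Write the numerator \eqref{numer} of the
latter as
\[
\sum_{i,j\ge0}a_{ij}(s_1)(s_2-s_1)^i(s_3-s_1)^j,\qquad\deg a_{ij}\le4n-3 .
\]
If $a_{ij}=0$ for $i+j\le P$, then $\mathrm d\Psi(\theta)\delta Q=0$. The number of
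these linear conditions on $Q$ is at most
\[
\frac{(P+1)(P+2)}2\,(4n-2)\le\frac{n(n-2)(2n-1)}4<\frac{n^3-n}2=\dim\cQ_2 .
\]
Since $\delta$ is injective, $\mathrm d\Psi$ has a nontrivial kernel everywhere.
Near a generic $\theta$, its rank is constant, so the fibre of $\Psi$ through
$\theta$ is locally a manifold of positive dimension. By Theorem~\ref{th:three},
every other point of this fibre has a different $H_3$.
\end{proof}

\subsection{Samples}
In the rest of this section, the systems are SISO. A system with minimal linear
part is similar to exactly one system in controller form, in which $A$ is a
companion matrix and $B=e_n$. This form is described by a vector $\pi$ of
\[
D=2n+\dim\Theta
\]
parameters, namely the coefficients of $\chi$, the entries of $C$, and $\theta$.
For reasons of dimension, fewer than $D$ values of the transfer functions cannot
determine a generic complex system. We show that $D+1$ values do. The last step of
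the proof is the dimension count behind the general ``dimension plus one''
principle; see \citet{GGU25}.

\begin{theorem}\label{th:samples}
Let a SISO system be generic in the sense of Theorem~\ref{th:three}
or~\ref{th:poly}. Among the systems of its class of order at most $n$, it is
determined up to similarity by the following $D+1$ values at generic points:
\[
2n\text{ values of }H_1,\qquad
\dim\Theta_k-\dim\cQ_k\text{ values of }H_k\ \ (2\le k\le d),\qquad
\nu+1\text{ values of }H_{d+1}.
\]
Almost all purely imaginary sampling points are admissible. For \eqref{qb}, the
three numbers are $2n$, $n(3n+1)/2$ and $(n^3-n)/2+1$.
\end{theorem}

\begin{proof}
We work over $\C$. As in Theorem~\ref{th:mom}, $2n$ values determine $H_1$, and we
may fix the linear part. If the first $k-1$ transfer functions agree, then
$\hat H_k-H_k$ lies in the fixed space $\Phi_k(\Theta_k)$. By
Lemma~\ref{le:exact}, this space has dimension $\dim\Theta_k-\dim\cQ_k$, and
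evaluation at that many generic points is injective on it. Thus the samples
determine $H_2,\ldots,H_d$.

Let $\mathcal M$ be the set of all $\hat\theta\ne\theta$ with these transfer
functions. It is constructible and, by Theorem~\ref{th:two}, has dimension at most
$\nu$. For $\hat\theta\in\mathcal M$, the numerator of $\hat H_{d+1}-H_{d+1}$ over a
fixed common denominator is a nonzero polynomial. Consider the pairs formed by a
$\hat\theta\in\mathcal M$ and a $(\nu+1)$-tuple of zeros of this polynomial in
$\C^{d+1}$. They form a constructible set of dimension at most
\[
\nu+(\nu+1)d<(\nu+1)(d+1).
\]
Its projection to the space of tuples therefore lies in a proper subvariety.
Finally, a nonzero polynomial is nonzero at almost every purely imaginary point.
\end{proof}

\subsection{Inexact Matching}
Fix $\sigma$. For a SISO system $\Sigma$ of any order, let $\bM(\Sigma)$ be the
vector of the multi-moments listed in Theorem~\ref{th:mom}, with the orders $P_k$
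belonging to our fixed $n$. We write $\Sigma_\pi$ for the system in controller form
with parameters $\pi$, and $\|\cdot\|_\infty$ for the supremum norm on
$[0,\infty)$.

\begin{theorem}\label{th:stable}
In either class, $\pi$ is a rational function of $\bM(\Sigma_\pi)$. For generic
$\pi_*\in\K^D$, there are $\epsilon_0,c>0$, depending on $\pi_*$ and $\sigma$, with
the following property. Every system $\hat\Sigma$ of the class and of order at most
$n$ that satisfies
\[
\epsilon:=|\bM(\hat\Sigma)-\bM(\Sigma_{\pi_*})|\le\epsilon_0
\]
is similar to a system $\Sigma_{\hat\pi}$ with $|\hat\pi-\pi_*|\le c\,\epsilon$. If,
in addition, the state matrix $A_*$ of $\Sigma_{\pi_*}$ is Hurwitz, then these
constants and a number $u_0>0$ can be chosen so that
\begin{equation}\label{bound}
\|\hat y-y_*\|_\infty\le c\,\epsilon\,\|u\|_\infty
\qquad\text{whenever }\|u\|_\infty\le u_0 .
\end{equation}
\end{theorem}

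\begin{proof}
Let $\Omega\subset\C^D$ be the Zariski open set on which the linear part is minimal
and $\sigma,\ldots,(d+1)\sigma\notin\Lambda(A)$. The map
$\pi\mapsto\bM(\Sigma_\pi)$ is a morphism on $\Omega$. The points that are alone in
their fibres form a constructible set. By Theorem~\ref{th:mom}, this set contains
generic $\theta$ for each linear part, so it is dense and contains a nonempty
Zariski open set. The morphism therefore has a rational inverse. In other words,
there are a polynomial map $a$ and a polynomial $h$ such that
\begin{equation}\label{inverse}
h\bigl(\bM(\Sigma_\pi)\bigr)\,\pi=a\bigl(\bM(\Sigma_\pi)\bigr),
\end{equation}
where $h(\bM(\Sigma_\pi))$ is not identically zero. By continuity,
\eqref{inverse} holds on all of $\Omega$.

Take $\pi_*\in\Omega$ with $h(\bM(\Sigma_{\pi_*}))\ne0$. Up to known factors, the
entries of the Hankel matrix $(CX_0(\sigma)^{i+j+1}B)_{i,j=0}^{n-1}$ are components
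of $\bM$. This matrix is nonsingular for $\Sigma_{\pi_*}$, and hence for
$\hat\Sigma$ if $\epsilon_0$ is small. Thus $\hat\Sigma$ has a minimal linear part
of order $n$ and is similar to some $\Sigma_{\hat\pi}$ with $\hat\pi\in\Omega$. The
first estimate follows from \eqref{inverse}, because $a/h$ is Lipschitz continuous
near $\bM(\Sigma_{\pi_*})$.

Let $A_*$ be Hurwitz, put $\kappa=\int_0^\infty\|e^{A_*t}\|\,\mathrm dt$, and write
the state equation of $\Sigma_\pi$ as $\dot x=A_*x+G_\pi(x,u)$. Then
$|G_\pi(0,u)|=|u|$ and $G_{\pi_*}'(0,0)=0$. There are $r_0,u_0,c_1>0$ with
$2\kappa u_0\le r_0$ such that
\[
\|G_\pi'(x,u)\|\le\frac1{2\kappa},\qquad
|G_\pi(x,u)-G_{\pi_*}(x,u)|\le c_1|\pi-\pi_*|\,|x|
\]
for $|x|\le r_0$, $|u|\le u_0$ and $\pi$ near $\pi_*$. The map
$x\mapsto\int_0^te^{A_*(t-\tau)}G_\pi(x(\tau),u(\tau))\,\mathrm d\tau$ is then a
contraction with constant $1/2$ on the ball $\|x\|_\infty\le r_0$. Its fixed point
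$x_\pi$ satisfies
\[
\|x_\pi\|_\infty\le2\kappa\|u\|_\infty,\qquad
\|x_\pi-x_{\pi_*}\|_\infty\le4\kappa^2c_1|\pi-\pi_*|\,\|u\|_\infty .
\]
After decreasing $\epsilon_0$ and increasing $c$, this gives \eqref{bound}.
\end{proof}

\begin{remark}
Let $\Sigma$ be a SISO system of arbitrarily large order with output $y$. Suppose
that its multi-moments lie within $\epsilon\le\epsilon_0/2$ of those of a generic
stable model $\Sigma_{\pi_*}$ of order $n$, which need not be known. Then every
model of the class and of order at most $n$ that fits $\bM(\Sigma)$ within
$\epsilon$ satisfies
\[
\|y-\hat y\|_\infty\le\|y-y_*\|_\infty+2c\,\epsilon\,\|u\|_\infty,
\qquad\|u\|_\infty\le u_0 .
\]
For \eqref{qb} with $n\ge2$, Theorem~\ref{th:two} rules out such a bound based on
$H_1$ and $H_2$ alone, even with $\epsilon=0$. We have no estimate for the size of
$c$.
\end{remark}

\section{Examples}\label{sec:ex}
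We give two examples in closed form. The first shows what can be lost by stopping
at $H_2$. The second shows that Theorem~\ref{th:three} needs genericity.

\subsection{A Hidden Duffing Oscillator}
For real $\tau$, consider
\[
\dot x_1=-x_1+x_2-\tau x_1^2,\qquad
\dot x_2=-x_2-\tau x_1^2+2\tau x_1x_2+u,\qquad y=x_1 .
\]
This is the family $F+\tau\,\delta Q$ of Theorem~\ref{th:two} for a stable linear
system $F$ and $Q=x_1^2e_2$. All its members have $H_1(s)=(s+1)^{-2}$ and $H_2=0$.
With $z=x_2-\tau x_1^2$, we obtain $\dot y=-y+z$ and $\dot z=-z+2\tau^2y^3+u$, that
is,
\[
\ddot y+2\dot y+y-2\tau^2y^3=u .
\]
Let $\tau\ne0$, and let $u$ be a constant larger than
$\max_{y\ge0}(y-2\tau^2y^3)=2/(3\sqrt6\,|\tau|)$. Then $y$ and $z$ remain
nonnegative, and $\ddot y+2\dot y$ stays above a positive constant. The output is
therefore unbounded on its interval of existence. Thus, for any positive step
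input, there is a model of the same order that reproduces $H_1$ and $H_2$ of the
stable linear system identically and has an unbounded response.

\subsection{Systems that Differ Only in the $n$-th Transfer Function}
Let $n\ge4$, and label the standard basis of $\R^{n-1}$ by $e_2,\ldots,e_n$. Choose a
minimal triple $(A_0,b,e_n^T)$ of order $n-1$ and a real
$\lambda\notin\Lambda(A_0)$. Define matrices $M_1$ and $M_2$ by
\[
M_1e_{k-1}=(k\lambda I-A_0)e_k,\qquad M_2e_{k-1}=ke_k\quad(3\le k\le n),\qquad
M_1e_n=M_2e_n=0 .
\]
Consider the SISO quadratic-bilinear systems of order $n$ given by
\begin{align*}
\dot w&=\lambda w+u,\\
\dot x&=A_0x+bu+(wM_1+uM_2)x+\tau g(w,u),\qquad
g(w,u)=w^2(2\lambda I-A_0)e_2+2wu\,e_2,\\
y_\tau&=w+e_n^Tx .
\end{align*}
Their common linear part is a parallel connection of two minimal systems with
disjoint spectra, so it is minimal. The function $\psi=\sum_{k=2}^nw^ke_k$
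satisfies
\[
\dot\psi=\sum_{k=2}^nk\bigl(\lambda w^k+uw^{k-1}\bigr)e_k
=A_0\psi+(wM_1+uM_2)\psi+g(w,u).
\]
Hence the state $x$ for the parameter $\tau$ differs from the state for the
parameter $0$ by $\tau\psi$, and
\[
y_\tau=y_0+\tau w^n .
\]
Since $w$ is linear in $u$, all these systems have the same $H_k$ for $k\ne n$,
whereas $H_n$ changes by $\tau\prod_{i=1}^n(s_i-\lambda)^{-1}$. Consequently, no
number of transfer functions that is independent of $n$ determines the
input-output map of every system \eqref{qb} with minimal linear part.

\section{Conclusion}
For a generic quadratic-bilinear system with minimal linear part and a partially
measured state, exactly three transfer functions are needed to determine it among
the quadratic-bilinear systems of its order. The second transfer function leaves a
quadratic change of coordinates free, and the third removes this freedom. For
polynomial drift of degree $d$ and a constant input matrix, $d+1$ transfer functions
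suffice in the same sense.

Three questions remain open. Our genericity statements do not decide the case of a
prescribed sparse or energy-preserving nonlinearity. Systems with a non-minimal
linear part, such as many of those produced by lifting, are not covered. Finally,
outside the setting of Theorem~\ref{th:alg}, we do not know whether the unique
system can be computed from three transfer functions in polynomial time.

\begin{thebibliography}{99}
\bibitem[Ahmad et~al.(2016)]{ABJ16}
Ahmad, M.I., Benner, P., Jaimoukha, I.M., 2016. Krylov subspace methods for model
reduction of quadratic-bilinear systems. IET Control Theory Appl. 10, 2010--2018.

\bibitem[Asif et~al.(2019)]{Asif19}
Asif, M.M.A., Ahmad, M.I., Benner, P., Feng, L., Stykel, T., 2019. Implicit
higher-order moment matching technique for model reduction of quadratic-bilinear
systems. arXiv:1911.05400.

\bibitem[Benner and Breiten(2015)]{BB15}
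Benner, P., Breiten, T., 2015. Two-sided projection methods for nonlinear model
order reduction. SIAM J. Sci. Comput. 37, B239--B260.

\bibitem[Benner et~al.(2023)]{BGW23}
Benner, P., Gugercin, S., Werner, S.W.R., 2023. Structured interpolation for
multivariate transfer functions of quadratic-bilinear systems. arXiv:2304.14292.

\bibitem[Chiantini and Ottaviani(2012)]{CO12}
Chiantini, L., Ottaviani, G., 2012. On generic identifiability of 3-tensors of
small rank. SIAM J. Matrix Anal. Appl. 33, 1018--1037.

\bibitem[Connelly(2005)]{Con05}
Connelly, R., 2005. Generic global rigidity. Discrete Comput. Geom. 33, 549--563.

\bibitem[Gel'fand and Dikii(1975)]{GD75}
Gel'fand, I.M., Dikii, L.A., 1975. Asymptotic behaviour of the resolvent of
Sturm--Liouville equations and the algebra of the Korteweg--de Vries equations.
Russian Math. Surveys 30(5), 77--113.

\bibitem[Gesmundo et~al.(2025)]{GGU25}
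Gesmundo, F., Grosdos, A., Uschmajew, A., 2025. Identifiability through special
linear measurements. arXiv:2505.24328.

\bibitem[Gosea and Antoulas(2018)]{GA18}
Gosea, I.V., Antoulas, A.C., 2018. Data-driven model order reduction of
quadratic-bilinear systems. Numer. Linear Algebra Appl. 25, e2200.

\bibitem[Gosea et~al.(2020)]{GKA20}
Gosea, I.V., Karachalios, D.S., Antoulas, A.C., 2020. Learning reduced-order models
of quadratic control systems from input-output data. arXiv:2012.02075.

\bibitem[Gu(2011)]{Gu11}
Gu, C., 2011. QLMOR: A projection-based nonlinear model order reduction approach
using quadratic-linear representation of nonlinear systems. IEEE Trans.
Comput.-Aided Des. Integr. Circuits Syst. 30, 1307--1320.

\bibitem[Harris(1992)]{Har92}
Harris, J., 1992. Algebraic Geometry: A First Course. Springer.

\bibitem[Kailath(1980)]{Kai80}
Kailath, T., 1980. Linear Systems. Prentice-Hall.

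\bibitem[Karachalios et~al.(2021)]{KGA21}
Karachalios, D.S., Gosea, I.V., Antoulas, A.C., 2021. A framework for fitting
quadratic-bilinear systems with applications to models of electrical circuits.
arXiv:2112.01258.

\bibitem[Karachalios et~al.(2022)]{KGGA22}
Karachalios, D.S., Gosea, I.V., Gkimisis, L., Antoulas, A.C., 2022. Data-driven
quadratic modeling in the Loewner framework from input-output time-domain
measurements. arXiv:2211.10635.

\bibitem[Krener(1984)]{Kre84}
Krener, A.J., 1984. Approximate linearization by state feedback and coordinate
change. Systems Control Lett. 5, 181--185.

\bibitem[Redmann(2026)]{Red26}
Redmann, M., 2026. Tree-based solution representations for quadratic bilinear
systems and their consequences in model order reduction. arXiv:2607.07841.

\bibitem[Rugh(1981)]{Rugh81}
Rugh, W.J., 1981. Nonlinear System Theory: The Volterra/Wiener Approach. Johns
Hopkins University Press.

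\bibitem[Sontag et~al.(2006)]{SWM06}
Sontag, E.D., Wang, Y., Megretski, A., 2006. Input classes for identification of
bilinear systems. arXiv:math/0610633.

\bibitem[Sussmann(1977)]{Sus77}
Sussmann, H.J., 1977. Existence and uniqueness of minimal realizations of nonlinear
systems. Math. Systems Theory 10, 263--284.
\end{thebibliography}

\end{document}
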